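# Tight Mistake Bounds for the Bayes Point Machine, with and without Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online *Bayes Point Machine* (BPM) predicts with the center of gravity of the version space. Its classical mistake bound grows with the dimension. Gilad-Bachrach removed this dependence by wrapping BPM with random projections. The wrapped algorithm makes $O(\gamma^{-2}\ln(T/\delta)\ln(1/\gamma))$ mistakes on $T$ examples with margin $\gamma$, with probability $1-\delta$.

We first determine the worst-case number of mistakes of BPM itself, up to an absolute constant, jointly in the dimension, the margin and the horizon. In high dimension it is $\Theta(\min\{T,\gamma^{-2}\ln(e+\gamma^2T)\})$. Thus BPM beats the bound above without any projection, but it must pay for the horizon. We then give a deterministic wrapper which removes both logarithms and makes at most $3.5/\gamma^2$ mistakes. The wrapper has no parameters. On every symmetric convex domain it is within a constant factor of the best algorithm designed for that domain, up to an additive term which does not depend on the margin.

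## 1 Introduction

A natural way to learn a linear classifier is to keep the set of all consistent classifiers, called the version space, and to predict with its center of gravity. This is the Bayes Point Machine of Herbrich, Graepel and Campbell [2]. Gilad-Bachrach, Navot and Tishby [3] proved that it makes $O(d\ln(2/\gamma))$ online mistakes in dimension $d$. This is of little use when $d$ is large, as it is for kernel methods.

Gilad-Bachrach [1] addressed the problem with the *Wrapped Bayes Point Machine* (WBPM), which runs BPM on random projections of growing dimension. The main theorem of [1] states that for any fixed dataset, with probability $1-\delta$, WBPM makes

$$O\left(\frac{1}{\widehat\gamma_t^2}\,\ln\frac t\delta\,\ln\frac1{\widehat\gamma_t}\right)\tag{1}$$

mistakes on each prefix, where $t$ is the length of the prefix and $\widehat\gamma_t$ is its margin ratio. This leaves two questions. How many mistakes does BPM really make in high dimension, and how much can a wrapper save?

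Other algorithms set the standard for the second question. The perceptron makes at most $1/\gamma^2$ mistakes [4], which is optimal when only the margin is restricted. For the related problem of finding a point with a separation oracle, Obozov and Gasnikov [5] obtained matching bounds of order $d\ln(1+1/(d\gamma^2))$, with a method tuned to $d$ and $\gamma$. Bounds that use the spectrum of the data are known for the second-order perceptron [6] and for Bayesian prediction with a Gaussian prior [7,8]. Both involve a scale parameter. Srebro, Sridharan and Tewari [9] showed that mirror descent has nearly optimal regret rates on general convex domains, with a regularizer chosen for the domain.

Our analysis measures the version space with the Gaussian measure. Karnin et al. [10] showed that a random hyperplane reproduces a labeling of $T$ points with margin $\gamma$ with probability $T^{-O(1/\gamma^2)}$. Combined with the argument of [3], this already yields $O(\gamma^{-2}\ln T)$ mistakes for BPM, and it is the closest precursor of our upper bounds. Di Gennaro, Chakraborty and Zhivotovskiy [11] also study the Gaussian measure on the version space, and obtain a margin bound which depends on the dimension. The ingredients of our wrapper are known as well. Updating only on mistakes is a classical device [12], and working in the span of the examples appears in [2,13,14].

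We prove two results. First, for $d\ge2$ and $\gamma\le1/30$, the worst-case number of mistakes of BPM is

$$\Theta\left(\min\left\{T,\ d\ln\left(1+\frac{\min\{d,\ \ln(e+\gamma^2T)\}}{d\gamma^2}\right)\right\}\right).$$

In particular, BPM has no mistake bound in terms of the margin alone. Second, wrapping BPM with the projection onto the span of its mistakes improves (1) to $3.5/\widehat\gamma_t^2$, with certainty. The same algorithm competes with the optimal learner on every symmetric convex domain, without knowing the domain or the margin. This guarantee can be polynomially smaller than both $1/\gamma^2$ and $d\ln(1+1/(d\gamma^2))$. We know of no earlier tight analysis of online BPM, and of no earlier proof that a single algorithm has this guarantee on all such domains.

## 2 The Gaussian Measure of the Version Space

Instances are nonzero vectors in a real Hilbert space $H$. We represent an example $(x,y)$, with $y\in\{\pm1\}$, by the vector $a=yx$.

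**Definition 1.** *Let $A$ be a finite list of nonzero vectors in a finite dimensional subspace $E\subseteq H$, and let*
$$C_E(A)=\{w\in E:\ w\cdot a\ge0\text{ for all }a\in A\}.$$
*The **version space** $V_E(A)$ is the intersection of $C_E(A)$ with the unit ball. For a standard Gaussian vector $g$ in $E$, put*
$$\mu(A)=\Pr[g\in C_E(A)],\qquad \zeta(A)=\mathbb E[\,g\mid g\in C_E(A)\,],$$
*the latter when $\mu(A)>0$.*

**Lemma 1.** *Neither $\mu(A)$ nor $\zeta(A)$ depends on $E$. The version space occupies a fraction $\mu(A)$ of the unit ball of $E$, and its center of gravity is a positive multiple of $\zeta(A)$.*

The proofs of all lemmas, and of theorem 3, are in Appendix A. We use two classical inequalities.

**Theorem 1 (Grünbaum [15]).** *A closed half-space which contains the center of gravity of a convex body contains at least $1/e$ of its volume.*

**Theorem 2 (Šidák [16]).** *If $X_1,\dots,X_m$ are jointly Gaussian with mean zero and $s>0$, then $\Pr[\max_i|X_i|\le s]\ge\prod_i\Pr[|X_i|\le s]$.*

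Throughout the paper,
$$\kappa=-\ln(1-1/e),\qquad \psi(s)=-\ln\Pr[|N(0,1)|\le s].$$
Numerically, $0.458<\kappa<0.459$, $\psi(1.35)<0.195$ and $\psi(2)<0.047$.

The first inequality shows that a mistake shrinks $\mu$.

**Lemma 2.** *If $\mu(A)>0$, $a\ne0$ and $\zeta(A)\cdot a\le0$, then $\mu(A\cup\{a\})\le e^{-\kappa}\mu(A)$.*

The second shows that a margin keeps $\mu$ large.

**Theorem 3.** *Let $A=(a_1,\dots,a_m)$ lie in $E$, and assume that $w\cdot a_i\ge\theta>0$ for all $i$, where $\|w\|\le1$. Let $\Sigma\preceq I$ be a positive definite operator on $E$ with $a_i\cdot\Sigma a_i\le\lambda$ for all $i$. Then for every $s>0$,*
$$\ln\frac1{\mu(A)}\le\frac{s^2\lambda}{2\theta^2}+\frac12\ln\det\Sigma^{-1}+m\,\psi(s).$$

The proof shifts the Gaussian toward $w$, as in PAC-Bayesian margin bounds [17]. It then applies Šidák's inequality to an intersection of slabs, as in Gluskin's volume estimates [18].

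## 3 Online Bayes Point Machine

Algorithm 1 is the online BPM in $\mathbb R^d$, as stated in [1]. We use the convention $\operatorname{sign}(0)=+1$.

---
**Algorithm 1** Bayes Point Machine (online)

1. $A\leftarrow$ the empty list
2. **for** $t=1,2,\dots$
   - (a) $z\leftarrow$ the center of gravity of $V_{\mathbb R^d}(A)$
   - (b) receive $x_t$ and predict $\operatorname{sign}(z\cdot x_t)$
   - (c) receive $y_t$ and append $y_tx_t$ to $A$
---

**Definition 2 ([1]).** *The **margin ratio** of $(x_1,y_1),\dots,(x_t,y_t)$ is*
$$\widehat\gamma_t=\max_{\|w\|=1}\ \min_{i\le t}\frac{y_i\,w\cdot x_i}{\|x_i\|}.$$

Let $B(d,\gamma,T)$ be the largest number of mistakes BPM makes on a sequence of $T$ examples in $\mathbb R^d$ with margin ratio at least $\gamma$. Put

$$\ell=\ln(e+\gamma^2T),\qquad L=\min\{d,\ell\},\qquad F=\min\left\{T,\ d\ln\left(1+\frac L{d\gamma^2}\right)\right\}.$$

**Theorem 4.** *For all $d\ge2$, $T\ge1$ and $0<\gamma\le1/30$,*
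$$\frac F{57600}\le B(d,\gamma,T)\le 8F.$$

Two cases deserve attention. When $d\ge\ell/\gamma^2$, the number of mistakes is of order $\min\{T,\ell/\gamma^2\}$. This improves on (1), yet it tends to infinity with $T$. When $T$ is unrestricted, the order is $d\ln(1/\gamma)$. Hence the bound of [3] is tight in every dimension, even at a constant margin, where the perceptron makes $O(1)$ mistakes.

The theorem follows from two lemmas.

**Lemma 3.** *For all $d,T\ge1$ and $0<\gamma\le1$,*
$$B(d,\gamma,T)\le\frac{5\ell}{\gamma^2}\qquad\text{and}\qquad B(d,\gamma,T)\le8d\ln\left(1+\frac L{d\gamma^2}\right).$$

**Lemma 4.** *Let $m\ge1$, $k\ge0$ and $J\ge1$ be integers, let $n=mk$, and assume that*
$$J\le\frac{n+1}4\ln\frac1{225\,m\gamma^2}.$$
*There is a sequence of at most $m5^k+2+J$ examples in $\mathbb R^{n+2}$, with margin ratio at least $\gamma$, on which BPM makes at least $J$ mistakes.*

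The sequence in lemma 4 has two parts. The first part shapes the version space so that its cross-section is a high dimensional pyramid, with the target near the apex. The center of gravity then lies close to the base. In the second part, each mistake removes only a thin slice next to the base, and the same shape remains.

*Proof. (of theorem 4)* The upper bound follows from lemma 3 and $B\le T$.

For the lower bound, repeating one example with label $-1$ forces one mistake. We may therefore assume that $T\ge F\ge28800$. Put $N=1/(900\gamma^2)\ge1$ and $Q=L/(d\gamma^2)$. If $d=2$, take $k=0$ and $m=1$. If $d\ge3$, take
$$k=\lceil L/4\rceil,\qquad m=\min\left\{\lfloor T/20\rfloor,\ \lfloor N\rfloor,\ \lfloor (d-2)/k\rfloor\right\}.$$
Here $k\le\lceil d/4\rceil\le d-2$, so $m\ge1$. In both cases $m\le N$ and $n=mk\le d-2$.

We claim that $m5^k\le T/4$. This is clear for $k\le1$. If $k\ge2$, then $L>4$, so $k\le L/2$ and $\gamma^2T>e$. Hence $5^k\le e^L\le2\gamma^2T$, and $m\le N$ gives $m5^k\le T/450$.

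Lemma 4 allows any $J$ up to $Y=\frac{n+1}4\ln(4N/m)$. Note that $\ln(4N/m)>1$. There are three cases.

- If $d\ge3$ and $m=\lfloor T/20\rfloor$, then $Y\ge m/4\ge T/160$.
- If $d\ge3$ and $m=\lfloor N\rfloor$, then $Y\ge mk/4\ge NL/32=dQ/28800$.
- If $d=2$ or $m=\lfloor(d-2)/k\rfloor$, then $n+1\ge d/2$ and $m\le4d/L$. Thus $4N/m\ge1+3N/m\ge1+Q/1200$. By concavity of the logarithm, $Y\ge d\ln(1+Q)/9600$.

In each case $Y\ge F/28800$. Apply lemma 4 with $J=\lfloor F/28800\rfloor\ge F/57600$. The sequence has length at most $T/4+2+J\le T$. By lemma 1, embedding it in $\mathbb R^d$ does not change the predictions. Finally, repeat its last example until the length is $T$. □

## 4 Introducing Adaptive Projections to the Bayes Point Machine

The horizon enters theorem 3 through the term $m\psi(s)$. Every stored example contributes to this term, whereas only mistakes are certain to shrink $\mu$. The *Conservative Bayes Point Machine* (CBPM, algorithm 2) therefore stores only its mistakes, and projects the data onto their span. By lemma 1, raising the dimension does not change $\mu$, so no restarts are needed.

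---
**Algorithm 2** Conservative Bayes Point Machine (CBPM)

1. $A\leftarrow$ the empty list, $E\leftarrow\{0\}$, $z\leftarrow0$
2. **for** $t=1,2,\dots$
   - (a) receive $x_t$ and compute its orthogonal projection $P_Ex_t$ onto $E$
   - (b) predict $\hat y_t=\operatorname{sign}(z\cdot P_Ex_t)$ and receive $y_t$
   - (c) **if** $\hat y_t\ne y_t$ **then**
     - i. append $y_tx_t$ to $A$
     - ii. $E\leftarrow\operatorname{span}(A)$
     - iii. $z\leftarrow$ the center of gravity of $V_E(A)$
---

We compare CBPM with learners that know the domain and the margin in advance.

**Definition 3.** *Let $K\subseteq H$ be bounded and let $\theta>0$. A sequence is **$(K,\theta)$-separable** if its instances lie in $K$ and some $w$ with $\|w\|\le1$ satisfies $y_iw\cdot x_i\ge\theta$ for all $i$. We write $\operatorname{opt}(K,\theta)$ for the smallest worst-case number of mistakes that a deterministic online algorithm can achieve on such sequences.*

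This number is finite by the perceptron bound. The competing algorithm need not be efficient or use linear hypotheses.

**Theorem 5.** *Consider any dataset in $H$ and any $t$ with $\widehat\gamma_t>0$. Let $M$ be the number of mistakes CBPM makes on the first $t$ examples. Up to that time CBPM works in dimension at most $M$, and the following bounds hold simultaneously.*

*(a)* $\displaystyle M\le\frac{3.5}{\widehat\gamma_t^2}.$

*(b) If the instances lie in a subspace of dimension $d$, then* $\displaystyle M\le\frac52\,d\ln\left(1+\frac{10}{d\widehat\gamma_t^2}\right).$

*(c) Let $K=-K$ be a convex set which lies in the ball of radius $R$ and contains a two dimensional disc of radius $\rho>0$, both centered at the origin. If the first $t$ examples are $(K,\theta)$-separable, then*
$$M\le5000\operatorname{opt}(K,\theta)+5\ln(R/\rho).$$

Part (a) is the direct improvement of (1). It is optimal up to the factor $3.5$, since any labeling of $\lfloor1/\gamma^2\rfloor$ orthonormal vectors has margin ratio at least $\gamma$.

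Parts (b) and (c) use two more lemmas. The first shows that many mistakes must span large volumes. The second shows that large volumes force every learner to make many mistakes.

**Lemma 5.** *Suppose that CBPM has stored $a_1,\dots,a_M$, with $M\ge1$ and Gram matrix $G$. If $\|w\|\le1$ and $w\cdot a_i\ge\theta>0$ for all $i$, then*
$$M\le\frac52\ln\det\left(I+\frac{10}{\theta^2M}\,G\right).$$

**Lemma 6.** *Let $K=-K$ be bounded and convex. Let $u_0,\dots,u_j\in K$ be linearly independent, with $j\ge1$ and $\|u_0\|=\max_i\|u_i\|$. Let $r_i$ be the distance of $u_i$ from the span of $u_0,\dots,u_{i-1}$. Then*
$$r_1r_2\cdots r_j\le2^{\operatorname{opt}(K,\theta)}\left(7\theta\sqrt j\right)^j.$$

*Proof. (of theorem 5)* Assume that $M\ge1$, and let $A=(a_1,\dots,a_M)$ be the stored list. Clearly $\dim E\le M$. The margin is positive, so every prefix of $A$ has positive measure $\mu$. At all times $z\in E$, and hence $z\cdot P_Ex=z\cdot x$. A mistake on $(x,y)$ therefore implies $z\cdot yx\le0$. Lemmas 1 and 2 give
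$$\kappa M\le\ln\frac1{\mu(A)}.\tag{2}$$

Multiplying instances by positive scalars does not change the predictions. In (a) and (b) we may thus assume that $\|a_i\|=1$ and take $\theta=\widehat\gamma_t$.

(a) Apply theorem 3 with $\Sigma=I$, $\lambda=1$ and $s=1.35$. Together with (2), it gives
$$0.458M\le\frac{0.912}{\widehat\gamma_t^2}+0.195M,$$
and so $M\le3.5/\widehat\gamma_t^2$.

(b) The matrix $G$ has trace $M$ and rank at most $d$. The claim follows from lemma 5 and the concavity of the logarithm.

(c) Let $D=\operatorname{opt}(K,\theta)$ and $\eta=14\theta\sqrt D$. All the $a_i$ lie in $K$. Also $D\ge1$, because $a_1$ can be presented with either label.

We bound the principal minors of $G$. Take a linearly independent subset of $A$ and order it greedily as $u_0,\dots,u_j$, each time choosing a vector farthest from the span of those already chosen. The successive distances satisfy $\|u_0\|=r_0\ge r_1\ge\dots\ge r_j$, and the corresponding minor is $(r_0r_1\cdots r_j)^2$. We claim that
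$$r_1\cdots r_j\le2^D\eta^j.\tag{3}$$
For $j=0$ this is trivial, and for $1\le j\le D$ it follows from lemma 6. For $j>D$, lemma 6 applied to $u_0,\dots,u_D$ gives $r_1\cdots r_D\le\eta^D$. Hence $r_i\le r_D\le\eta$ for all $i>D$, and (3) follows again.

Lemma 6 applied to two orthogonal radii of the disc gives $\rho\le2^D\cdot7\theta\le2^D\eta$. Thus $r_0\le R\le(R/\rho)2^D\eta$. Together with (3), this shows that every principal minor of order $k$ is at most $(R/\rho)^2\,16^D\eta^{2k}$. The bound also holds for dependent subsets, whose minors vanish, and for the empty minor, which equals $1$.

Put $c=10/(\theta^2M)$. Expanding the determinant in principal minors,
$$\det(I+cG)=\sum_{S\subseteq\{1,\dots,M\}}c^{|S|}\det G_S\le\frac{R^2}{\rho^2}\,16^D(1+c\eta^2)^M\le\frac{R^2}{\rho^2}\,16^De^{1960D}.$$
Lemma 5 now gives $M\le\frac52(1960+\ln16)D+5\ln(R/\rho)$, which proves (c). □

## 5 Discussion

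Theorems 4 and 5 identify what a wrapper contributes. BPM has a dimension-free bound on its own. Its dependence on the horizon comes from the examples it has classified correctly, and disappears when they are discarded.

CBPM also improves on WBPM in other respects. It works in dimension at most $3.5/\widehat\gamma_t^2$, however long the sequence is. It is deterministic, so its bounds hold when the data are chosen in response to its predictions. It needs only inner products with the stored examples, so it can be used with kernels. This removes the need for an explicit projection matrix, a limitation noted in [1].

The gain from adapting to the domain can be large. Let $K=\{x\in\mathbb R^d:\sum_ii^2x_i^2\le1\}$, and consider $(K,\theta)$-separable data. For large $d$, both $1/\theta^2$ and $d\ln(1+1/(d\theta^2))$ are of order $\theta^{-2}$. In contrast, CBPM makes at most $30n$ mistakes, where $n=\lceil\theta^{-2/3}\rceil$. To see this, write the diagonal entries of $S=\frac1M\sum_ja_ja_j^\top$ as $p_i/i^2$, so that $\sum_ip_i\le1$. The determinant in lemma 5 equals $\det(I+10S/\theta^2)$. By Hadamard's inequality, its logarithm is at most
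$$\sum_i\ln\left(1+\frac{10n^3p_i}{i^2}\right)\le\sum_i\ln(1+10np_i)+2\sum_{i\le n}\ln\frac ni\le12n.$$

Our results have limitations. When only the margin is restricted, the perceptron has the better constant, $1$ against $3.5$. We have not optimized the constants in theorems 4 and 5(c). The lower bound of theorem 4 concerns BPM, and does not determine the worst case of WBPM. Finally, like [1], we assume separable data and exact centers of gravity. These centers can be approximated by random walks [19], but we do not analyze the running time.

## A Supplementary Material

*Proof. of lemma 1*

Write $g=g'+g''$, with $g'\in\operatorname{span}(A)$ and $g''$ orthogonal to this span. The event $g\in C_E(A)$ depends only on $g'$, and $g''$ is independent of $g'$ and has mean zero. Hence $\mu(A)$ and $\zeta(A)$ can be computed in $\operatorname{span}(A)$.

Both $g$ and a uniform point of the unit ball are the product of a uniform direction and an independent positive radius. Membership in the cone depends only on the direction. The cone therefore has the same probability under both distributions. The two conditional means differ by the ratio of the mean radii, which is positive. □

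*Proof. of lemma 2*

Choose $E$ to contain $A$ and $a$. By lemma 1, the half-space $\{w:w\cdot a\le0\}$ contains the center of gravity of $V_E(A)$. By theorem 1, it contains at least $1/e$ of the volume. Adding $a$ removes this part, apart from a set of volume zero. □

*Proof. of theorem 3*

Replacing $w$ by its projection, we may assume that $w\in E$. Let
$$S=\{v\in E:\ |v\cdot a_i|\le s\sqrt\lambda\text{ for all }i\},\qquad h=\frac{s\sqrt\lambda}{\theta}\,w.$$
Then $h+S\subseteq C_E(A)$. Let $\varphi$ be the standard Gaussian density on $E$. Since $S=-S$,
$$\mu(A)\ge\int_S\varphi(h+v)\,dv=e^{-\|h\|^2/2}\int_S\cosh(h\cdot v)\,\varphi(v)\,dv\ge e^{-s^2\lambda/(2\theta^2)}\int_S\varphi(v)\,dv.$$

Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$. Since $\Sigma^{-1}\succeq I$, we have $\varphi\ge(\det\Sigma)^{1/2}\varphi_\Sigma$ everywhere. Under $\varphi_\Sigma$, the variables $v\cdot a_i$ are jointly Gaussian, with mean zero and variances at most $\lambda$. Theorem 2 gives $\int_S\varphi_\Sigma\ge e^{-m\psi(s)}$. Combining these three estimates proves the theorem. □

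*Proof. of lemma 3*

Normalize the examples to unit length. Let $A$ be the list of all $T$ examples, let $w$ be a unit vector with margin at least $\gamma$ on $A$, and let $M$ be the number of mistakes. Adding an example never increases $\mu$, so lemmas 1 and 2 give $\kappa M\le\ln(1/\mu(A))$.

Let $u\ge e$ and $s=\sqrt{2\ln u}$. Then $\Pr[|N(0,1)|>s]\le e^{-s^2/2}=1/u$. By convexity, $-\ln(1-p)\le e\kappa p\le1.25p$ for $0\le p\le1/e$. Hence $\psi(s)\le1.25/u$. For $0<\sigma\le1$, theorem 3 with $E=\mathbb R^d$, $\Sigma=\sigma^2I$ and $\lambda=\sigma^2$ gives
$$\kappa M\le\frac{\sigma^2\ln u}{\gamma^2}+d\ln\frac1\sigma+\frac{1.25\,T}u.\tag{4}$$

Take $\sigma=1$ and $u=e+\gamma^2T$. Since $\ell\ge1$, we obtain $\kappa M\le2.25\ell/\gamma^2$, which proves the first bound.

Next, let $q=\ell/(d\gamma^2)$. We show that
$$M\le8d\ln(1+q).\tag{5}$$
If $q\le1$, this follows from $M\le5dq$ and $\ln(1+q)\ge q\ln2$. If $q>1$, take $\sigma=1/q$ and $u=q(e+\gamma^2T)$ in (4). Then $\ln u=\ell+\ln q\le\ell q$, so the first term is at most $d$. Also $T/u\le1/(q\gamma^2)\le d$. Therefore
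$$\kappa M\le d\,(2.25+\ln q)\le3.25\,d\ln(1+q).$$
The last inequality holds at $q=1$, and extends to $q>1$ by comparing derivatives. This proves (5), which is the second bound when $L=\ell$.

When $L=d$ we use the argument of [1,3]. The version space contains the ball of radius $\gamma/2$ around $w/2$. Hence $\mu(A)\ge(\gamma/2)^d$, and $\kappa M\le d\ln(2/\gamma)\le d\ln(1+1/\gamma^2)$. □

*Proof. of lemma 4*

*The sequence.* Split $\mathbb R^n$ into $m$ orthogonal blocks of dimension $k$. In the unit sphere of each block choose a $1/2$-net of at most $5^k$ points, which exists by the usual packing argument. Let $U$ be the union of these nets, and let
$$W=\{p\in\mathbb R^n:\ u\cdot p\le1\text{ for all }u\in U\}.$$
The set $W$ contains the unit ball. If $p'$ is the component of $p\in W$ in one block, then some $u$ in the net of that block satisfies $\|p'\|/2\le u\cdot p'\le1$. Hence
$$1+\|p\|^2\le1+4m\le5m\qquad\text{for all }p\in W.\tag{6}$$
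When $k=0$, the set $U$ is empty, $W=\{0\}$, and the integrations over $W$ below are omitted.

Write points of $\mathbb R^{n+2}$ as $(\alpha,\beta,v)$, and put
$$\tau_j=\frac{e^{-2j/(n+1)}}{5\sqrt m}.$$
All labels are $+1$. The sequence starts with $(0,1,0)$ and the points $(0,1,-u)$ for $u\in U$. It continues with $(\tau_j,-1,0)$ for $j=0,1,\dots,J$. Its length is at most $m5^k+2+J$.

*The margin.* The assumption on $J$ says that $\tau_J\ge3\gamma$. The vector $w=(1,\tau_J/2,0)$ has squared norm at most $1.01$. Its inner product with every instance is at least $\tau_J/2$, and every instance has norm at most $\sqrt2$. The margin ratio is therefore at least $\tau_J/(2\sqrt{2.02})\ge\gamma$.

*The mistakes.* Fix $1\le j\le J$ and let $\tau=\tau_{j-1}$. When $(\tau_j,-1,0)$ arrives, the version space consists of the points of the unit ball with $0\le\beta\le\tau\alpha$ and $u\cdot v\le\beta$ for all $u\in U$. Up to a null set, these are the points $\alpha\,(1,b,bp)$ with
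$$0<b\le\tau,\qquad p\in W,\qquad0<\alpha\le\left(1+b^2(1+\|p\|^2)\right)^{-1/2}.$$
The Jacobian of this parametrization is $\alpha^{n+1}b^n$. Integrating over $\alpha$, we find that the first two coordinates of the center of gravity $z$ satisfy $z_\alpha>0$ and
$$\frac{z_\beta}{z_\alpha}=\frac{\int_W\int_0^\tau b\,f_p(b)\,db\,dp}{\int_W\int_0^\tau f_p(b)\,db\,dp},\qquad f_p(b)=\frac{b^n}{\left(1+b^2(1+\|p\|^2)\right)^{(n+3)/2}}.\tag{7}$$

Fix $p$ and put $\xi=b^2(1+\|p\|^2)$. By (6) and $b\le1/(5\sqrt m)$, we have $\xi\le1/5$. With $c=(n+1)/2$, differentiation in $b$ gives
$$\frac{(bf_p)'}{f_p}=n+1-(n+3)\frac\xi{1+\xi}\ge\frac{5n+3}6\ge c.$$
Integrating by parts,
$$\int_0^\tau bf_p\,db=\int_0^\tau(\tau-b)(bf_p)'\,db\ge c\int_0^\tau(\tau-b)f_p\,db.$$
Thus $(1+c)\int_0^\tau bf_p\,db\ge c\tau\int_0^\tau f_p\,db$ for every $p\in W$. Substituting in (7),
$$\frac{z_\beta}{z_\alpha}\ge\frac\tau{1+1/c}>\tau e^{-1/c}=\tau_j.$$
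Hence $z\cdot(\tau_j,-1,0)<0$, and BPM makes a mistake for each $j=1,\dots,J$. □

*Proof. of lemma 5*

Let $\lambda=\theta^2M/10$, and define on $E=\operatorname{span}(A)$ the operator
$$\Sigma=\Big(I+\lambda^{-1}\sum_ia_ia_i^\top\Big)^{-1}.$$
Then $\Sigma\preceq I$ and $\det\Sigma^{-1}=\det(I+G/\lambda)$. Evaluating $\Sigma^{-1}\succeq a_ia_i^\top/\lambda$ at the vector $\Sigma a_i$ gives $a_i\cdot\Sigma a_i\ge(a_i\cdot\Sigma a_i)^2/\lambda$. Hence $a_i\cdot\Sigma a_i\le\lambda$.

Inequality (2) uses only lemmas 1 and 2. Combining it with theorem 3 for $s=2$,
$$0.4M\le(\kappa-\psi(2))M\le\frac{2\lambda}{\theta^2}+\frac12\ln\det(I+G/\lambda).$$
Since $2\lambda/\theta^2=0.2M$, the lemma follows. □

*Proof. of lemma 6*

Let $v_0,\dots,v_j$ be the Gram–Schmidt orthonormalization of $u_0,\dots,u_j$, so that $u_i\cdot v_i=r_i$, where $r_0=\|u_0\|$. Against a given deterministic learner, we construct a target
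$$w=\sum_{i=0}^jw_iv_i,\qquad w_0=\frac1{\sqrt2},\qquad|w_i|\le\frac1{\sqrt{2j}}\quad(i\ge1).$$
Every such vector has $\|w\|\le1$ and $w\cdot u_0=r_0/\sqrt2$. The coordinate $w_i$ is determined in phase $i$, for $i=1,\dots,j$.

At the start of phase $i$, the coordinates $w_0,\dots,w_{i-1}$ are fixed. The value $w\cdot u_i$ then depends only on $w_i$, and ranges over an interval $I_i\subseteq[-r_0,r_0]$ of length $r_i\sqrt{2/j}$. Let $\Delta=2(1+\sqrt2)\theta$. The interval contains $\lfloor|I_i|/\Delta\rfloor+1$ points with spacing $\Delta$. Keep $2^{m_i}$ consecutive ones as candidates for $w\cdot u_i$, with the integer $m_i\ge0$ as large as possible. Then
$$2^{m_i}\ge\frac{|I_i|}{2\Delta}\ge\frac{r_i}{7\theta\sqrt j}.\tag{8}$$

While more than one candidate remains, let $b$ be the midpoint of the two middle candidates, and present
$$x=\frac{u_i-(\sqrt2\,b/r_0)\,u_0}{1+\sqrt2}.$$
This point lies in $K$, because $|b|\le r_0$ and $K$ is symmetric and convex. Moreover,
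$$w\cdot x=\frac{w\cdot u_i-b}{1+\sqrt2}.$$
This is at least $\theta$ for the upper half of the candidates and at most $-\theta$ for the lower half. Give the label opposite to the learner's prediction, and keep the corresponding half.

After $m_i$ mistakes one candidate remains, and it determines $w_i$. Later coordinates do not affect the margins in this phase. The whole sequence is therefore $(K,\theta)$-separable, and the learner makes $\sum_im_i$ mistakes on it. The numbers $m_i$ do not depend on the learner, so $\sum_im_i\le\operatorname{opt}(K,\theta)$. Multiplying (8) over $i$ completes the proof. □
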